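# On Kernel Regression with Sign-Changing Basis Functions: Universal Consistency, Convergence Rates, and Random Receptive Field Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The kernel regression estimator (KRE) is the normalized radial basis function (RBF) net whose centers and weights are the data. Its distribution-free theory uses nonnegative kernels, while its fast rates need kernels that change sign. We determine when an analytic kernel that changes sign is consistent in probability for every distribution. With a deterministic receptive field size, it never is. If the size is multiplied by a bounded random factor, it is consistent exactly when the factor is asymptotically free of atoms and the kernel has nonzero integral over every linear subspace. Gaussian-based kernels of all even orders qualify. Their error attains the optimal Hölder rate in probability, uniformly over all input distributions on a ball. From order four on, however, their worst-case mean squared error lies between two negative powers of log n, even after truncation. The usual compactly supported higher order kernels cannot be repaired by any bounded factor.*

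**Keywords**—Kernel regression estimator, Radial basis function networks, Higher order kernels, Universal consistency, Convergence rate, Receptive field size, Tangent measures.

## 1. INTRODUCTION

Local averaging can estimate a regression function without any assumption on the distribution of the inputs. Stone (1977) proved this for nearest neighbor weights. For the KRE it was proved by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Other kernels and modes of convergence were treated by Devroye (1981), Greblicki, Krzyżak, and Pawlak (1984), and Devroye and Krzyżak (1989); see Györfi, Kohler, Krzyżak, and Walk (2002) for an account. In all these theorems the kernel is nonnegative. Stone's general theorem does admit signed weights, but it assumes a bound on the sum of their absolute values, and cancellation in the denominator of the KRE puts that bound in doubt. More recently, Schafgans and Zinde-Walsh (2026) have obtained limit laws for the KRE under classes of singular input distributions.

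Xu, Krzyżak, and Yuille (1994) carried the theory of the KRE over to normalized RBF nets, and their theorems fall into two groups. Their Theorems 1, 2, 5, and 6 need no input density and use nonnegative kernels. Their Theorems 7 and 8 give faster rates with kernels of order $q$, and need a smooth input density. For $q\ge3$ these kernels must change sign, so no such kernel belongs to both groups. We ask what happens to a net designed for the second group when the inputs have no density, for example when they lie on a surface or a fractal. Is it at least still consistent? We know of no earlier distribution-free result for this case.

We answer the question for analytic kernels. First, we bound the cancellation in the denominator uniformly over all input distributions. Second, we give a necessary and sufficient condition, on the kernel and the receptive field size together, for universal consistency. Third, we find the distribution-free rates, which are polynomial in probability but can be logarithmic in the mean. Fourth, we show that choosing the size by validation gives universal $L_2$ consistency. For compactly supported higher order polynomial kernels, in contrast, every choice of size within a bounded factor fails.

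Section 2 introduces the estimator and the conditions. Section 3 explains the results informally, and Section 4 states them. Section 5 treats the choice of the size, and Section 6 concludes. All proofs are in the appendix.

## 2. KRE, RBF NETS AND SIGNED KERNELS

### 2.1. The Estimator

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbb E|Y|<\infty$. Write $\mu$ for the law of $X$, $f(x)=\mathbb E\{Y\mid X=x\}$, and $K_h(x)=K(x/h)$. The KRE with receptive field size $h$ is

$$g_{n,h}(x)=\frac{\sum_{i=1}^nY_iK_h(x-X_i)}{\sum_{i=1}^nK_h(x-X_i)},\tag{1}$$

with value $0$ where the denominator vanishes. For radial $K$, this is the normalized RBF net with centers $X_i$ and weights $Y_i$. We do not require $K$ to be radial. Throughout, $K$ is real and continuous, and for some $\eta>0$,

$$|K(x)|\le C(1+|x|)^{-d-\eta}.\tag{2}$$

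We consider sizes of the form

$$h_n=r_nU_n,\qquad r_n\to0,\qquad nr_n^d\to\infty,\qquad 1\le U_n\le L.\tag{3}$$

Here $r_n$ is deterministic, $L>1$ is fixed, and $U_n$ is independent of the sample and of $X$. The classical choice is $U_n\equiv1$. We write $g_n=g_{n,h_n}$.

### 2.2. Three Conditions

**(A) Analyticity.** For some $a>0$, $K$ extends holomorphically to the set of points $e^{i\theta}x+w$ with $x\in\mathbb R^d$, $-a<\theta<a$, $w\in\mathbb C^d$, $|w|<a$. On this set,
$$|K(e^{i\theta}x+w)|\le C(1+|x|)^{-d-\eta}.$$

For a polynomial $P$, condition (A) holds for $P(x)e^{-|x|^2/2}$, and for $P(x)(1+|x|^2)^{-m}$ when $2m>d+\deg P$. It is preserved by dilations and finite sums.

**(S) No cancelling subspace.** For every linear subspace $V\subseteq\mathbb R^d$, we have $\int_VK\ne0$. The integral is with respect to Lebesgue measure on $V$, and means $K(0)$ when $V=\{0\}$.

**(D) Diffuse size.** With $Q(U,\rho)=\sup_t\mathbb P\{|\log U-t|\le\rho\}$,
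$$\lim_{\rho\to0}\limsup_{n\to\infty}Q(U_n,\rho)=0.$$

Condition (D) holds if $U_n$ is uniform on $[1,L]$, however close $L$ is to $1$. It fails for deterministic sizes.

## 3. MAIN RESULTS: INFORMAL DESCRIPTIONS

### 3.1. Mathematical Terms

We call $g_n$ *universally consistent* if $g_n(X)-f(X)\to0$ in probability for every distribution with $\mathbb E|Y|<\infty$. Convergence in probability is the natural mode here, because a signed denominator can give $g_n$ poles. For statements in the mean we use the truncation $[y]_M=\max\{-M,\min\{y,M\}\}$.

For a measure $\nu$, put $K_h*\nu(x)=\int K_h(x-y)\,d\nu(y)$. Fix

$$s=d+\eta/2,\qquad\Psi_r(x)=(1+|x|/r)^{-s},\qquad b_r(x)=\Psi_r*\mu(x).$$

Thus $b_r(x)$ measures the mass near $x$ with no cancellation. It dominates a constant multiple of $|K_h|*\mu(x)$ for $r\le h\le Lr$. Balls $B(x,r)$ are closed, and $v_d$ is the volume of the unit ball. We write $\mathcal N_r(A)$ for the number of half-open cubes of the grid $r\mathbb Z^d$ that meet $A$. The letters $c,C$ denote positive constants that may change from line to line.

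### 3.2. Main Results

**3.2.1. Why a deterministic size fails.** Suppose $K(0)>0>K(y)$. Two suitably weighted atoms at $x$ and $x-hy$ make the expected denominator vanish at $x$. If the sizes are known in advance, this pattern can be planted at infinitely many of them within a single Cantor measure.

**3.2.2. Why a random size can succeed.** The expected denominator is analytic in $h$. To defeat a random size, a limiting measure must therefore cancel for all $h$ at once, on a set of positive mass. Analyticity in $x$ leaves two possibilities. Either the cancellation holds on the whole space, which forces $\int K=0$, or it is confined to hypersurfaces. In the second case we magnify a hypersurface and repeat the argument in one dimension less. So the only obstructions are linear subspaces.

**3.2.3. Why the mean error is large.** A measure on about $(\log n)^d$ lattice points can cancel to within $1/n$ at one of its atoms, for all sizes in $[r_n,Lr_n]$ simultaneously. That atom has mass of order $(\log n)^{-d-2}$. It is too light to affect convergence in probability, but it rules out a polynomial rate in the mean.

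## 4. STATISTICAL CONSISTENCY AND CONVERGENCE RATES

### 4.1. Cancellation in the Denominator

**THEOREM 1.** (Distribution-free cancellation bound.) *Let $K$ satisfy (A) and (S). There are $C,\gamma>0$, depending only on $K$ and $L$, with the following property. Let $\mu$ be any probability measure, let $r>0$, and let $U\in[1,L]$ be independent of $X\sim\mu$. Then for $m\ge1$ and $0<\rho\le1/2$,*

$$\mathbb P\{|K_{rU}*\mu(X)|<\rho^{Cm}b_r(X)\}\le C\,[m^{-\gamma}+mQ(U,\rho)].\tag{4}$$

*If $U$ is uniform on $[1,L]$, then for $0<\delta<1$,*

$$\mathbb P\{|K_{rU}*\mu(X)|<\delta\,b_r(X)\}\le C\,[\log(1/\delta)]^{-\gamma}.\tag{5}$$

In particular, $\mu$ may be the uniform measure on the centers of any normalized net. At most centers and for most sizes, the output of the net is then bounded by a constant times its largest absolute weight. The constant does not depend on the number or the positions of the centers.

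### 4.2. Statistical Consistency

**THEOREM 2.** (Universal consistency.) *Let $K$ satisfy (A) and take both signs, and let $h_n$ be as in (3). Then $g_n$ is universally consistent if and only if both (S) and (D) hold. If either fails, there is a counterexample in which $X$ is bounded, $f$ is continuous, and $Y=f(X)$.*

The necessity part does not use (A). Hence no continuous kernel that satisfies (2) and changes sign is universally consistent with deterministic sizes as in (3).

### 4.3. Convergence Rates

**THEOREM 3.** (Rate in probability.) *Let $K$ satisfy (A) and (S), and let $U_n$ be uniform on $[1,L]$. Let $0<\alpha\le1$ and $\alpha<\eta$. Assume that*

$$|X|\le1,\qquad|f(x)-f(y)|\le|x-y|^\alpha,\qquad\operatorname{var}(Y\mid X)\le1.\tag{6}$$

*Put $\varepsilon_n=r_n^\alpha+[\mathcal N_{r_n}(\operatorname{supp}\mu)/n]^{1/2}$. Then for $2\le T\le1/\varepsilon_n$,*

$$\mathbb P\{|g_n(X)-f(X)|>T\varepsilon_n\}\le C(\log T)^{-\gamma},$$

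*where $C,\gamma>0$ depend only on $K$, $L$, and $\alpha$.*

With $r_n=n^{-1/(2\alpha+d)}$, this gives the optimal rate $n^{-\alpha/(2\alpha+d)}$ of Stone (1980), uniformly in $\mu$. If $\mathcal N_r(\operatorname{supp}\mu)=O(r^{-k})$, then $\varepsilon_n=O(r_n^\alpha+(nr_n^k)^{-1/2})$.

**THEOREM 4.** (Rate in the mean.) *Let $K(x)=P(x)e^{-|x|^2/2}$, with $P$ a polynomial, satisfy (S) and $\int|x|^2K(x)\,dx=0$. Let $r_n=n^{-\tau}$ with $0<\tau<1/d$, and let $U_n$ be uniform on $[1,L]$. Fix $0<\alpha\le1$. Then for large $n$,*

$$c(\log n)^{-d-2}\le\sup\,\mathbb E\int\big|[g_n]_2-f\big|^2d\mu\le C(\log n)^{-\gamma}.$$

*The supremum is over all distributions that satisfy (6) and $0\le Y\le2$.*

The lower bound also shows that the right side of (5) cannot in general be replaced by a power of $\delta$.

### 4.4. Examples for Some Specific Basis Functions

1. *Gaussian-based kernels of order $q=2p$* (Wand & Schucany, 1990). Let $K(x)=\prod_iH(x^{(i)})$, where $H$ has Fourier transform
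$$\hat H(\xi)=e^{-\xi^2/2}\sum_{j=0}^{p-1}\frac{(\xi^2/2)^j}{j!}.$$
Since $\hat K>0$, we have $\int_VK=(2\pi)^{\dim V-d}\int_{V^\perp}\hat K>0$, so (S) holds. Take $h_n=Un^{-1/(2q+d)}$ with $U$ uniform on $[1,L]$. Then $g_n$ is universally consistent. Given $U$, the size is a constant multiple of the classical one, so the rate $n^{-q/(2q+d)}$ for smooth densities and regression functions is retained (Xu et al., 1994, Theorem 7). One net thus has both properties.

2. *Radial kernels.* For $K(x)=\phi(|x|^2)$, condition (S) says that $\phi(0)\neq0$ and that $\int_0^\infty\phi(t^2)t^{k-1}dt\ne0$ for $k=1,\dots,d$.

3. *A field with an inhibitory surround.* Let $K(x)=(\lambda-|x|^2)e^{-|x|^2/2}$ with $\lambda>0$. Its integral over a $k$-dimensional subspace is $(2\pi)^{k/2}(\lambda-k)$. Under (D), it is therefore universally consistent exactly when $\lambda\notin\{1,\dots,d\}$. This kernel cancels for all $h$ at any point around which balls have mass proportional to $t^\lambda$, where $t$ is the radius. Nevertheless, no fractal defeats a noninteger $\lambda$. The situation parallels Marstrand's density theorem (Mattila, 1995, Chapter 14).

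## 5. SELECTION OF THE RECEPTIVE FIELD SIZE

Randomization can be replaced by validation on a grid that is refined arbitrarily slowly. Let $r_n$ be as in (3), and let $J_n\to\infty$ be integers with $J_n^6/n\to0$. Consider the estimators

$$[g_{n,h}]_M,\qquad h=r_n2^{j/J_n},\qquad j,M\in\{1,\dots,J_n\}.$$

Let $\hat g_n$ be one with the smallest squared error on $n$ further independent observations.

**THEOREM 5.** (Validated size.) *If $K$ satisfies (A) and (S), then $\mathbb E\int|\hat g_n-f|^2d\mu\to0$ for every distribution with $\mathbb EY^2<\infty$.*

For nonnegative kernels, Xu et al. (1994, Section 4.6) recommend compact support or light tails. For higher order kernels, these two choices behave differently.

**THEOREM 6.** (Compactly supported kernels.) *Let $K$ be continuous, compactly supported, and equal to a polynomial near the origin. Suppose that $K(0)\ne0$ and $\int|x|^2K(x)\,dx=0$. For any $r_n$ and $L$ as in (3), there are a bounded $X$ and a continuous $f$ such that, with $Y=f(X)$,*

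$$\limsup_{n\to\infty}\mathbb P\{|g_{n,h}(X)-f(X)|\ge1\ \text{for all }h\in[r_n,Lr_n]\}>0.$$

Thus no rule that selects a size in this range is universally consistent, even if it uses the data and the query point. An example is the fourth-order kernel $\frac{15}{32}(3-10x^2+7x^4)I_{\{|x|\le1\}}$ of Gasser, Müller, and Mammitzsch (1985). It satisfies (S), so (A) cannot be dropped from Theorem 2. Nor can (A) be replaced by infinite differentiability, since Theorem 6 covers smooth kernels that are constant near the origin.

## 6. CONCLUSIONS

Positivity of the basis function is not needed for the universal consistency of a normalized net. For analytic kernels, it can be replaced by a nonzero integral over each subspace together with a diffuse receptive field size, and neither requirement can be removed. The optimal distribution-free rate survives in probability, although it can be lost in the mean.

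Three matters are not settled here. The exponent $\gamma$ comes from a compactness argument, and the exact power of the logarithm in Theorem 4 is unknown. Our convergence is at a random input, and we make no claim about convergence at almost every fixed input. Finally, Theorem 6 leaves open whether the standard compactly supported kernels can be rescued by a range of sizes whose ratio tends to infinity.

## APPENDIX: PROOFS OF THE THEOREMS

Call a positive measure $\nu$ *tempered* if, for some $M$, we have $\nu(B(0,R))\le MR^s$ for all $R\ge1$. We use the following compactness fact twice. If measures $\nu_j$ are tempered with a common $M$, then a subsequence converges vaguely to a tempered $\nu$. Along it, $K_u*\nu_j\to K_u*\nu$ locally uniformly for each $u>0$. This holds because $K$ is continuous and, as $s<d+\eta$, the tails of the integrals are uniformly small.

For tempered $\nu$, put
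$$Z(\nu)=\{x:K_u*\nu(x)=0\text{ for all }u\in[1,e]\}.$$
Under (A), dominated convergence shows that $K_u*\nu(x)$ is real analytic in $x$ for each $u>0$, and in $u>0$ for each $x$. On $Z(\nu)$ it therefore vanishes for all $u>0$.

The first lemma uses tangent measures (Preiss, 1987). The device of confining a measure to the zero set of an analytic convolution appears in Kirchheim and Preiss (2002). For odd kernels it is used by Jaye, Nazarov, and Tolsa (2016), and by Jaye and Merchán (2018, Theorem 4.7), whose argument is the closest to this lemma that we know.

**LEMMA 1.** *Under (A) and (S), $\nu(Z(\nu))=0$ for every tempered $\nu$.*

*Proof.* We use induction on the dimension $k$ of a linear subspace $V$ that carries $\nu$. The case $k=0$ follows from $K(0)\ne0$. Let $k\ge1$, write $Z=Z(\nu)$, and suppose that $\nu(Z)>0$.

For continuous $\varphi$ with compact support in $V$,
$$u^{-k}\int_V\varphi(x)\,K_u*\nu(x)\,dx=\int\!\!\int_V\varphi(y+uz)K(z)\,dz\,d\nu(y)\longrightarrow\Big(\int_VK\Big)\int\varphi\,d\nu$$
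as $u\to0$. The limit is justified because the inner integral is at most $C(1+|y|)^{-d-\eta}$ in absolute value for $u\le1$. By (S), there is therefore a $u$ for which the analytic function $F=(K_u*\nu)|_V$ is not identically zero.

Every zero of $F$ has finite order. It therefore lies in one of the countably many sets $\{\partial^\iota F=0,\ \nabla\partial^\iota F\ne0\}$, where $\iota$ is a multi-index. These sets are smooth hypersurfaces of $V$ (discrete sets if $k=1$). One of them, $\Gamma$, satisfies $\nu(Z\cap\Gamma)>0$.

By the differentiation theorem for Radon measures (Mattila, 1995, 2.12 and 2.14), $\nu$-almost every $x\in Z\cap\Gamma$ satisfies
$$\lim_{r\to0}\frac{\nu(Z\cap\Gamma\cap B(x,r))}{\nu(B(x,r))}=1,\qquad\liminf_{r\to0}\frac{\nu(B(x,r))}{r^d}>0.\tag{A.1}$$
Fix such an $x$. The function $\chi(r)=\nu(B(x,r))/r^s$ tends to infinity as $r\to0$ and is bounded on each interval $[1/j,\infty)$. Choose $t_j\ge1/j$ with $\chi(t_j)\ge\frac12\sup_{r\ge1/j}\chi(r)$. Then $t_j\to0$, and the measures
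$$\nu_j(A)=\frac{\nu(x+t_jA)}{\nu(B(x,t_j))}$$
satisfy $\nu_j(B(0,R))\le2R^s$ for $R\ge1$. Pass to a tempered limit $\nu'$. It is nonzero, since $\nu'(B(0,1))\ge1$.

Put $A_j=((Z\cap\Gamma)-x)/t_j$. By (A.1) and the growth bound, $\nu_j(B(0,R)\setminus A_j)\to0$ for every $R$. Each $y\in\operatorname{supp}\nu'$ is thus a limit of points $y_j\in A_j$, and so lies in the tangent space of $\Gamma$ at $x$, which has dimension $k-1$. Also, $K_u*\nu_j(y_j)=0$ for all $u>0$, so $y\in Z(\nu')$. Hence $\nu'(Z(\nu'))>0$, contrary to the induction hypothesis. ∎

The next lemma makes this quantitative. Any set contains a point where cancellation is mild, at a scale only polynomially small in the mass of the set. Write $\Psi=\Psi_1$ and $c_0=v_d/(2^{s+1}\|\Psi\|_1)$.

**LEMMA 2.** *Under (A) and (S), there is $\beta>0$ with the following property. For every probability measure $\mu$ and every Borel set $E$ with $\mu(E)>0$, there are $x\in E$ and $0<r\le1$ such that*
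$$r^\beta\ge c_0\,\mu(E),\qquad\max_{1\le u\le e}|K_{ur}*\mu(x)|\ge\beta\,b_r(x).$$

*Proof.* Suppose that for each $j$ the assertion fails with $\beta=1/j$, for some $\mu$ and $E$ depending on $j$. Put
$$\lambda(z,r)=\frac{\mu(E\cap B(z,r))}{b_r(z)}\le2^s.$$
For $r=1$, the numerator and the denominator have integrals $v_d\mu(E)$ and $\|\Psi\|_1$ over $z$. Hence $\sup_z\lambda(z,1)\ge v_d\mu(E)/\|\Psi\|_1$. Choose $(z,r)$ at which $r^{1/j}\lambda(z,r)$ is at least half its supremum over $\mathbb R^d\times(0,1]$. Then $r^{1/j}\ge c_0\mu(E)$.

Under the map $y\mapsto(y-z)/r$, let $\nu_j$ be the image of $\mu/b_r(z)$, and let $\sigma_j$ be the image of $\mu$ conditioned on $E\cap B(z,r)$. Then $\int\Psi\,d\nu_j=1$, and $\sigma_j$ is a probability measure on $B(0,1)$. The choice of $(z,r)$ gives $\lambda(z+rw,r\tau)\le2\tau^{-1/j}\lambda(z,r)$ for $0<\tau\le1$. Consequently,
$$\sigma_j(B(w,\tau))\le2\tau^{-1/j}\,\Psi_\tau*\nu_j(w)\qquad(w\in\mathbb R^d,\ 0<\tau\le1).\tag{A.2}$$
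Since $b_r(x)\le2^sb_r(z)$ for $x\in B(z,r)$, the failure of the assertion gives
$$|K_u*\nu_j|\le2^s/j\quad\text{on }\operatorname{supp}\sigma_j,\qquad1\le u\le e.$$

The $\nu_j$ are tempered with $M=2^s$. Pass to a subsequence with $\nu_j\to\nu$ and $\sigma_j\to\sigma$, and put $F=\operatorname{supp}\sigma$. Then $F\subseteq Z(\nu)$, so $\nu(F)=0$ by Lemma 1.

Let $F_t$ be the closed $t$-neighborhood of $F$, and take $0<4\tau<t\le1$. For $w\in F_{2\tau}$ and $y\notin F_t$, we have $|w|\le2$ and $|w-y|\ge t/2$. Hence $\Psi_\tau(w-y)\le C_t\tau^s\Psi(y)$. Integrating (A.2) over $w\in F_{2\tau}$ yields
$$v_d\tau^d\sigma_j(F_\tau)\le2\tau^{-1/j}\big[\tau^d\|\Psi\|_1\nu_j(F_t)+C_t\tau^s\big].$$
As $j\to\infty$, we have $\sigma_j(F_\tau)\to1$ and $\limsup\nu_j(F_t)\le\nu(F_t)$. Therefore
$$v_d\le2\|\Psi\|_1\nu(F_t)+2C_t\tau^{s-d}.$$
Letting $\tau\to0$ and then $t\to0$ gives $v_d\le0$, a contradiction. ∎

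*Proof of Theorem 1.* By scaling, take $r=1$. In proving (4) we may enlarge $L$ so that $\ell=\log L\ge1$. By (A), there is $C_1\ge1$, independent of $\mu$ and $x$, such that
$$G_x(t)=\frac{\int K(e^{-t}(x-y))\,d\mu(y)}{C_1b_1(x)}$$
is holomorphic and bounded by $1$ on the half-strip $\operatorname{Re}t<\ell+1$, $|\operatorname{Im}t|<a$. Let
$$E=\{x:\max_{[0,1]}|G_x|<e^{-m}\}.$$

(i) *The mass of $E$.* Let $G$ be holomorphic and bounded by $1$ on the rectangle $|\operatorname{Re}t|<2$, $|\operatorname{Im}t|<a$. The harmonic measure of the slit $[0,1]$ in this rectangle is bounded below on $[-1,1]$, say by $e^{-\kappa}$. The two-constants theorem (Ransford, 1995, Section 4.3) then gives
$$\max_{[-1,1]}|G|\le\Big(\max_{[0,1]}|G|\Big)^{e^{-\kappa}}.$$
Applying this to successive translates of $G_x$, we get
$$\max_{[-k,1]}|G_x|\le\exp(-me^{-\kappa k})\qquad(x\in E,\ k=0,1,\dots).\tag{A.3}$$

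If $\mu(E)>0$, take $x\in E$ and a scale $r'\le1$ from Lemma 2. Since $b_{r'}\ge(r')^sb_1$, the maximum of $|G_x|$ on $[\log r',1+\log r']$ is at least $\beta(r')^s/C_1$. Use (A.3) with $k=\lceil\log(1/r')\rceil$ to obtain
$$me^{-\kappa}(r')^\kappa\le\log(C_1/\beta)+s\log(1/r').$$
Thus $m\le C(r')^{-\kappa-1}$, and
$$\mu(E)\le(r')^\beta/c_0\le Cm^{-\beta/(\kappa+1)}.$$

(ii) *The bad sizes at $x\notin E$.* This step is a standard minimum modulus estimate (cf. Levin, 1996, Lecture 11). Let $R$ be the rectangle $-1<\operatorname{Re}t<\ell+1$, $|\operatorname{Im}t|<a$. Fix an open rectangle $R'\supset[0,\ell]$ whose closure lies in $R$. Let $t_1,\dots,t_p$ be the zeros of $G_x$ in $R'$, with multiplicity. Let $\mathcal B$ be their Blaschke product, transplanted to $R$ by a fixed conformal map. Then $|G_x|\le|\mathcal B|\le1$ on $R$.

By compactness, the $i$th factor of $\mathcal B$ has modulus between $c|t-t_i|$ and $1-c$ for $t\in[0,\ell]$. Since $|G_x|\ge e^{-m}$ somewhere on $[0,1]$, it follows that $p\le Cm$. The function $-\log|G_x/\mathcal B|$ is nonnegative and harmonic on $R'$, and is at most $m$ somewhere on $[0,1]$. By Harnack's inequality, it is at most $Cm$ on $[0,\ell]$. Therefore, if $t\in[0,\ell]$ is farther than $\rho$ from every $\operatorname{Re}t_i$, then
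$$|G_x(t)|\ge e^{-Cm}(c\rho)^p\ge\rho^{C'm}.$$
The probability that $\log U$ lies within $\rho$ of some $\operatorname{Re}t_i$ is at most $CmQ(U,\rho)$. Together with (i), this proves (4).

For uniform $U$ we have $Q(U,\rho)\le C\rho$. With the constant $C$ of (4), take $m=[\log(1/\delta)/(2C)]^{1/2}$ and $\rho=1/(2m^2)$. If $m\ge1$, then $\rho^{Cm}\ge e^{-2Cm^2}=\delta$, and (5) follows after decreasing $\gamma$. If $m<1$, then (5) is trivial for a large enough constant. ∎

The following covering estimate is of the kind used by Devroye and Krzyżak (1989).

**LEMMA 3.** *For $p>d$, and uniformly in $\mu$, $r$, $y$, and Borel sets $A$,*
$$\int\frac{(1+|x-y|/r)^{-p}}{b_r(x)}\,d\mu(x)\le C_p,\qquad\int_A\frac{d\mu}{b_r}\le C\,\mathcal N_r(A).$$

*Proof.* On a grid cube $\Delta$ of side $r$ we have $b_r\ge c\mu(\Delta)$, so $\int_\Delta d\mu/b_r\le C$. Sum over the cubes. For the first inequality, note that the suprema of $(1+|x-y|/r)^{-p}$ over the cubes have a bounded sum. ∎

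Both negative results about the size rest on one construction.

**LEMMA 4.** *Let $K(0)\ne0$ and $\theta>0$. Let $n$ run through an infinite set of integers, and let $I_n\subseteq[1,L]$ be closed intervals. Suppose that for every $\epsilon>0$ there is a finitely supported probability measure $\nu$ with*
$$\nu\{0\}\ge\theta,\qquad\limsup_n\max_{u\in I_n}|K_u*\nu(0)|\le\epsilon.$$
*Then there are a bounded $X$ and a continuous $f$ such that, with $Y=f(X)$,*
$$\limsup_n\mathbb P\{|g_{n,ur_n}(X)-f(X)|\ge1\text{ for all }u\in I_n\}\ge\theta.$$

*Proof.* For a pair $(X,Y)$ and $n$ independent copies of it, let $\mathcal A_n$ be the event
$$\Big|\sum_i(Y_i-Y)K_{ur_n}(X-X_i)\Big|>\Big|\sum_iK_{ur_n}(X-X_i)\Big|\quad\text{for all }u\in I_n.$$
This is an open condition on the $n+1$ pairs. If $Y=f(X)\ge1$, it implies the event in the lemma, including when a denominator vanishes.

We construct finitely valued pairs $(X^k,Y^k)$, with $Y^k$ a function of $X^k$, and tolerances $\tau_k$. The distinct values of $X^{k-1}$ will be more than $5\tau_k$ apart. Start with $X^0=0$, $Y^0=1$, and $\tau_1=1$.

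At stage $k$, take $\nu$ for $\epsilon=\tau_k\theta|K(0)|/3$, and let $\xi_k\sim\nu$ be independent of the earlier variables. For an $n$ to be chosen, put
$$X^k=X^{k-1}+r_n\xi_k,\qquad Y^k=Y^{k-1}+\tau_kI_{\{\xi_k\ne0\}}.$$
Consider a query point with $X^{k-1}=z$ and $\xi_k=0$, and let $p_z=\mathbb P\{X^{k-1}=z\}$. Apply the law of large numbers to the finitely many values of $(X^{k-1},\xi_k)$. Since $r_n\to0$, the contribution of the other values of $X^{k-1}$ is negligible by (2). After division by $n$, the two sums in $\mathcal A_n$ are therefore
$$p_z\tau_k\big[K_u*\nu(0)-\nu\{0\}K(0)\big]+o_P(1)\qquad\text{and}\qquad p_zK_u*\nu(0)+o_P(1),$$
uniformly in $u\in I_n$. The first has modulus at least $2p_z\epsilon-o_P(1)$, and the second at most $p_z\epsilon+o_P(1)$.

We can thus choose $n=n_k\ge k$ so that $|r_n\xi_k|\le\tau_k$ and $\mathbb P(\mathcal A_{n_k})\ge\theta-1/k$ for the pair $(X^k,Y^k)$. By the separation, $X^k$ determines $X^{k-1}$ and $\xi_k$, and hence $Y^k$.

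There are only finitely many data configurations at this stage. Choose $\tau_{k+1}\le\tau_k/2$ so small that each configuration in $\mathcal A_{n_k}$ remains there when every input and response is moved by at most $2\tau_{k+1}$. Require also that the values of $X^k$ be more than $5\tau_{k+1}$ apart.

The limits $X$ and $Y\ge1$ lie within $2\tau_{k+1}$ of $X^k$ and $Y^k$. So $\mathbb P(\mathcal A_{n_k})\ge\theta-1/k$ holds for $(X,Y)$, for every $k$. If two realizations of $X$ are within $\tau_{k+1}$ of each other, they share $X^k$, and their responses differ by at most $2\tau_{k+1}$. Thus $Y$ is a uniformly continuous function of $X$, which extends continuously to $\mathbb R^d$. ∎

*Proof of Theorem 2.* (i) *Sufficiency.* Put $b=b_{r_n}(X)$ and
$$D_n=\frac1{nb}\sum_iK_{h_n}(X-X_i),\qquad\bar D_n=\frac{K_{h_n}*\mu(X)}b,$$
$$N_n=\frac1{nb}\sum_i[Y_i-f(X)]K_{h_n}(X-X_i).$$
When $D_n\ne0$, the error $g_n(X)-f(X)$ equals $N_n/D_n$.

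We have $|K_{h_n}|+K_{h_n}^2\le C\Psi_{r_n}$. Given $X$ and $U_n$, the variable $D_n$ therefore has mean $\bar D_n$, absolute mean at most $C$, and variance at most $C/(nb)$. Hence
$$\mathbb E|D_n-\bar D_n|\le C\zeta_n,\qquad\zeta_n=\mathbb E\min\{1,(nb)^{-1/2}\}.\tag{A.4}$$
By Lemma 3 and the Cauchy–Schwarz inequality, for every bounded Borel set $A$,
$$\zeta_n\le\mu(A^c)+C[\mathcal N_{r_n}(A)/n]^{1/2}.\tag{A.5}$$
Since $nr_n^d\to\infty$, it follows that $\zeta_n\to0$. In (4), choose first $m$ large and then $\rho$ small, using (D). With (A.4), this gives
$$\lim_{\delta\to0}\limsup_n\mathbb P\{|D_n|<\delta\}=0.$$

It remains to show that $\mathbb E|N_n|\to0$. Suppose first that $f$ is Hölder of some order $\alpha\le1$ with $\alpha<\eta$, and that $\operatorname{var}(Y\mid X)$ is bounded. Split $Y_i-f(X)$ into $Y_i-f(X_i)$ and $f(X_i)-f(X)$. The first part is centered and is bounded as in (A.4). For the second, use
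$$|f(y)-f(x)|\,|K_{h_n}(x-y)|\le Cr_n^\alpha(1+|x-y|/r_n)^{-d-\eta+\alpha}$$
and Lemma 3. The result is
$$\mathbb E|N_n|\le C(r_n^\alpha+\zeta_n).\tag{A.6}$$

In general, $N_n$ is linear in the response, and $\mathbb E|N_n|\le C\,\mathbb E|Y|$. Indeed, Lemma 3 bounds the terms containing $Y_i$, and $\mathbb E\{|D_n|\mid X\}\le C$ bounds the term $f(X)D_n$. Now $Y$ can be approximated in $L_1$ by responses
$$[Y]_M-\mathbb E\{[Y]_M\mid X\}+\varphi(X),$$
with $\varphi$ bounded and Lipschitz. Estimate (A.6) applies to each of these. So $\mathbb E|N_n|\to0$.

(ii) *Necessity of (S).* If $K(0)=0$, take $X=0$ and $Y=1$. Otherwise, suppose that $\int_VK=0$ with $k=\dim V\ge1$. Let $X$ be uniform on the unit ball $B$ of $V$. Assume, for a contradiction, that consistency holds for $Y=f(X)$ for every $f\in C(B)$. By linearity we may allow complex $f$.

The maps $S_n:f\mapsto g_n(X)$ are continuous and linear from $C(B)$ to the space of random variables with convergence in probability, and they converge pointwise. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6), they are equicontinuous. Thus $S_nf_n$ is bounded in probability whenever $\|f_n\|_\infty\le1$. Also, consistency for $f=1$ shows that the denominator in (1) is nonzero at $X$ with probability tending to $1$.

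Let $\hat K_V$ be the Fourier transform of $K|_V$. For each $\xi\in V$,
$$\frac{v_k}{nh_n^k}\sum_je^{i\xi\cdot(X_j-X)/r_n}K_{h_n}(X-X_j)-\hat K_V(U_n\xi)\to0\quad\text{in probability}.\tag{A.7}$$
To see this, condition on $U_n$ and on $X$, which is almost surely interior to $B$. The mean tends to zero by a change of variables, and the variance is at most $C/(nh_n^k)\to0$.

Pass to a subsequence along which $U_n$ converges in law, and let $u_0$ be in the support of the limit. Since $K(0)\ne0$, some $\xi$ has $\hat K_V(u_0\xi)\ne0$. Then $|\hat K_V(U_n\xi)|\ge c$ with probability bounded away from zero for large $n$. Take $f_n(y)=e^{i\xi\cdot y/r_n}$. Apply (A.7) with this $\xi$ to the numerator of $S_nf_n$, and with $\xi=0$ to its denominator. As $\hat K_V(0)=0$, the sequence $S_nf_n$ is not bounded in probability, a contradiction.

(iii) *Necessity of (D).* We may assume $K(0)\ne0$. Suppose that (D) fails. Along a subsequence, there are then closed intervals $I_n\subseteq[1,L]$ converging to a point $u_0$, with $\mathbb P\{U_n\in I_n\}\ge p>0$. Since $K$ takes both signs, we can choose $y$ and $0<\theta<1$ with
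$$\theta K(0)+(1-\theta)K(y)=0.$$
Lemma 4 applies with $\nu=\theta\delta_0+(1-\theta)\delta_{-u_0y}$. By the independence of $U_n$,
$$\limsup_n\mathbb P\{|g_n(X)-f(X)|\ge1\}\ge p\theta.\qquad∎$$

*Proof of Theorem 3.* Take $A=\operatorname{supp}\mu$ in (A.5). Then (A.4) and (A.6) give
$$\mathbb E|D_n-\bar D_n|+\mathbb E|N_n|\le C\varepsilon_n,$$
with $C$ depending only on $K$, $L$, and $\alpha$. Put $\delta=T^{-1/2}$. If the error exceeds $T\varepsilon_n$, then at least one of the following holds:
$$|\bar D_n|<\delta,\qquad|D_n-\bar D_n|>\delta/2,\qquad|N_n|>T\varepsilon_n\delta/2.$$
By (5) and Markov's inequality, their total probability is at most
$$C\big[(\log T)^{-\gamma}+\varepsilon_nT^{1/2}+T^{-1/2}\big].$$
Since $\varepsilon_n\le1/T$, this is at most $C(\log T)^{-\gamma}$. ∎

*Proof of Theorem 4.* Condition (A) holds with every $\eta$, and $\varepsilon_n\le Cn^{-c}$ uniformly over the class. Theorem 3 with $T=\varepsilon_n^{-1/2}$ bounds the risk by $\varepsilon_n+C(\log n)^{-\gamma}$. This proves the upper bound.

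For the lower bound, let $J=\lceil A\log n\rceil$, where $A$ is a large constant. For $k\in\mathbb Z^d$, put
$$w_k=|k|^2+(-1)^{k_1}\ge0,\qquad W=\sum_{|k|\le J}w_k\le CJ^{d+2}.$$
Let $\mu$ give mass $w_k/W$ to the point $-r_nk/\sqrt J$, for $|k|\le J$. Its support lies in the unit ball for large $n$, and $\mu\{0\}=1/W$. Let $Y=1+\omega$, where $\omega$ is a fair random sign independent of $X$. Then $f\equiv1$ and (6) holds.

Fix $h\in[r_n,Lr_n]$, and put $\lambda=h\sqrt J/r_n\in[\sqrt J,L\sqrt J]$. With $F(x)=|x|^2K(x)$ and $e_1$ the first coordinate vector, Poisson summation gives
$$\sum_{k\in\mathbb Z^d}w_kK(k/\lambda)=\lambda^{d+2}\sum_{l\in\mathbb Z^d}\hat F(2\pi\lambda l)+\lambda^d\sum_{l\in\mathbb Z^d}\hat K\big(\lambda(2\pi l-\pi e_1)\big).$$
Here $\hat F(0)=0$, and every other argument has length at least $\pi\lambda$. Both transforms are polynomials times a Gaussian, so the right side is $O(e^{-cJ})$. The terms on the left with $|k|>J$ also sum to $O(e^{-cJ})$, since they have $|k|/\lambda>\sqrt J/L$. For $A$ large, we conclude that $|K_h*\mu(0)|\le1/n$ for all large $n$, uniformly in $h$.

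Put $Z_i=K_h(-X_i)$ and $v=\mathbb EZ_1^2\ge K(0)^2/W$. Then $nv\to\infty$. The sum $\sum Z_i$ has mean at most $1$ in absolute value and variance at most $nv$. The sum $\sum Z_i^2$ has mean $nv$ and variance at most $Cnv$. By Chebyshev's inequality, for large $n$ the bounds
$$\Big|\sum_iZ_i\Big|\le3\sqrt{nv},\qquad\sum_iZ_i^2\ge nv/2$$
hold together with probability at least $1/2$. Given the $X_i$, the Paley–Zygmund inequality shows that $|\sum\omega_iZ_i|\ge\frac12(\sum Z_i^2)^{1/2}$ with probability at least $3/16$.

On these events, $|g_{n,h}(0)-1|\ge1/9$. This is also true when the denominator vanishes, and it remains true after truncation at $2$. The risk is therefore at least $c/W\ge c'(\log n)^{-d-2}$ for every $h\in[r_n,Lr_n]$. ∎

*Proof of Theorem 5.* Validation minimizes the empirical mean of $g(X)^2-2Yg(X)$ over the $J_n^2$ candidates $g$. Given the training sample, each empirical mean has expectation $\int|g-f|^2d\mu-\int f^2d\mu$ and variance at most $CJ_n^4(1+\mathbb EY^2)/n$. The expected largest deviation is therefore $O(J_n^3/\sqrt n)=o(1)$.

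Let $U_n$ be uniform on $\{2^{j/J_n}:1\le j\le J_n\}$. A minimum is at most an average, so for every fixed integer $M\geq1$,
$$\mathbb E\int|\hat g_n-f|^2d\mu\le\mathbb E\big|[g_{n,r_nU_n}(X)]_M-f(X)\big|^2+o(1).$$
Condition (D) holds, because $Q(U_n,\rho)\le2\rho/\log2+1/J_n$. Part (i) of the proof of Theorem 2 does not use a change of sign, so it applies here. By dominated convergence, the right side tends to $\mathbb E|[f(X)]_M-f(X)|^2$. Now let $M\to\infty$. ∎

*Proof of Theorem 6.* Let $K$ vanish outside $B(0,R)$ and agree with a polynomial of degree $p$ on $B(0,\rho)$, where $\rho\le R$. Put $A=\{y:\rho/2\le|y|\le\rho\}$. By Riesz representation in a finite-dimensional space, there is a polynomial $\psi$ such that $\int_AP\psi=P(0)$ for all polynomials $P$ of degree at most $p$. For small $t>0$, the measure
$$\nu_0=t\delta_0+\big[\,|y|^2I_{\{|y|\le LR\}}-t\psi(y)I_A(y)\big]dy$$
is positive. For every $u\in[1,L]$,
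$$K_u*\nu_0(0)=tK(0)+u^{d+2}\int|y|^2K(y)\,dy-tK(0)=0.$$

Normalize $\nu_0$ to a probability measure, and let $\theta>0$ be the mass of its atom. The functions $y\mapsto K_u(-y)$, $1\le u\le L$, are equicontinuous. For any $\epsilon>0$, we can therefore replace the absolutely continuous part by a finitely supported positive measure of the same mass, changing $K_u*\nu_0(0)$ by at most $\epsilon$ for all these $u$. Lemma 4 with $I_n=[1,L]$ completes the proof. ∎
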